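\documentclass{article}

\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\ex}{\mathbb E}
\DeclareMathOperator{\conv}{conv}
\newcommand{\rp}{\rho_{\mathrm{prior}}}
\newcommand{\ru}{\rho_{\mathrm{unif}}}
\newcommand{\grid}{\mathcal G}
\newcommand{\ind}[1]{\mathbf 1[#1]}

\title{The Price of Tuning the Aggregating Algorithm\\ for Convex and Non-convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We seek strategies for prediction with expert advice that need no tuning, whatever the loss function. The Aggregating Algorithm offers one loss bound for each learning rate, and by a theorem of Vovk these form the frontier of all achievable linear bounds. The best point on the frontier depends on the loss of the best expert, which is known only in hindsight. Can a single learner attain the entire frontier, and if not, by what factor must it fall short? Existing tuning methods either assume a convex game or lose a constant factor, and it was not known whether any such loss is necessary.

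We answer this question for games with bounded losses. For arbitrary priors on the experts, the optimal factor equals a geometric constant of the game. It is $1$ for convex games and for the zero-one loss, it exceeds $1$ for binary classification whenever the two errors have unequal costs, and it can be arbitrarily large. For the uniform prior, tuning is free in exactly the same games, but the factor never exceeds $e$. We reach $e$ with a variant of Fixed Share, and prove that no smaller constant works for all games.
\end{abstract}

\section{Introduction}

We consider prediction with expert advice in its general form \citep{Vovk1990,Vovk1998,CBL2006}. A \emph{game} consists of a set $\Gamma$ of predictions, a set $\Omega$ of outcomes and a loss function $\ell\colon\Gamma\times\Omega\to[0,1]$. In round $t=1,2,\ldots$ each of $K$ experts announces a prediction $\gamma_t^k$, the learner announces a prediction $\gamma_t$, and the environment responds with an outcome $\omega_t$. We write $\ell_t=\ell(\gamma_t,\omega_t)$ and $\ell_t^k=\ell(\gamma_t^k,\omega_t)$ for the losses, and $L_T$ and $L_T^k$ for their sums over $T$ rounds. No convexity is assumed. The setting therefore includes learners that must commit to a hard decision, as in the work of \citet{LW1994}. Such learners typically cannot have sublinear regret, and the quantity of interest is the constant in front of $L_T^k$.

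Given a prior $\pi$ on the experts and a learning rate $\eta>0$, the \emph{Aggregating Algorithm} guarantees
\begin{equation}\label{eq:aa}
L_T~\le~c(\eta)\Big(L_T^k+\frac{\ln(1/\pi_k)}{\eta}\Big)
\qquad\text{for all $T$ and $k$,}
\end{equation}
where $c(\eta)$ is determined by the game. \citet{Vovk1998} proved, under mild regularity conditions, that a bound $L_T\le cL_T^k+a\ln K$ can be guaranteed for all $K$ only if $(c,a)$ lies on or above the \emph{frontier} traced by the pairs $\big(c(\eta),c(\eta)/\eta\big)$ and their limits. His theorem treats one pair at a time. Large rates are best when some expert is nearly perfect, small rates are best when all experts incur much loss, and the learner does not know in advance which case it faces. We would therefore like one learner with
\begin{equation}\label{eq:goal}
L_T~\le~\rho\,c(\eta)\Big(L_T^k+\frac{\ln(1/\pi_k)}{\eta}\Big)+b(\eta)
\qquad\text{for all $T$, $k$ and $\eta$,}
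\end{equation}
where the overhead $b(\eta)$ depends neither on the experts nor on the data. We call the infimum of the achievable factors $\rho$ the \emph{price of tuning}, and denote it by $\rp$ when all priors are allowed. Price $1$ means that the whole frontier is attainable at once.

The obvious approach is to run one copy of the Aggregating Algorithm per rate and to aggregate the copies. This pays for non-convexity twice, and gives $\rp\le c(0):=\lim_{\eta\to0}c(\eta)$. For convex games $c(0)=1$. Outside that case we know of no earlier lower bound above $1$, for any game.

\paragraph{First Contribution}
We determine the price for every game. At each rate the Aggregating Algorithm forms a \emph{mix loss}, which is a function of the outcome, and scales it by $c(\eta)$ so that it lies above the loss of an actual prediction. Let the \emph{hull constant} $\kappa$ be the further scaling needed to make the same true of every convex combination of scaled mix losses, taken across all rates. We prove that
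\begin{equation}\label{eq:intro.kappa}
\rp~=~\kappa .
\end{equation}
The upper bound is achieved by a strategy that we call \emph{HullProd}. For the lower bound, the environment sets several groups of experts against each other, one group for each rate.

We evaluate $\kappa$ in three families of games. It is $1$ for convex games and for the zero-one loss. For binary classification with \emph{unequal} error costs it is always larger than $1$. So the frontier cannot be attained at once, even in games with two predictions and two outcomes. Finally, there are finite games with arbitrarily large $\kappa$.

\paragraph{The uniform prior}
We then turn to the classical case $\pi_k=1/K$, whose price we denote by $\ru$. Here the only unknown in \eqref{eq:aa} is the loss of the best expert, so the doubling trick applies. One guesses the value of the optimally tuned bound, and restarts with twice the guess whenever the learner's loss since the last restart exceeds it. This gives $\ru\le\min\{4,c(0)\}$, which is the best general guarantee we know from existing methods.

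\paragraph{Second Contribution}
We prove that $\ru=1$ if and only if $\kappa=1$, and that
\begin{equation}\label{eq:intro.e}
\sup_{\text{games}}\ru~=~e .
\end{equation}
The upper bound is non-asymptotic. In every game, our strategy \emph{Self-confident Share} guarantees
\[
L_T~\le~e\,c(\eta)\Big(L_T^k+\frac{\ln K+\ln\ln K+12}{\eta}\Big)+8
\qquad\text{for all $T$, $k$ and $\eta$.}
\]
Its overhead does not grow with time, and it maintains a single weight per expert. The lower bound holds against all learners and uses only finite games.

\subsection{Related work}

The learning rate is usually tuned by doubling \citep{CBetal1997} or by decreasing it gradually \citep{ACG2002,YES2004,KV2008,Rooij2014}. These works bound the regret in convex games such as the absolute loss game and the setting of \citet{FS1997}. The idea of tuning by the learner's own loss, which we use, is due to \citet{ACG2002}. Mistake bounds for the zero-one loss are studied in depth by \citet{CBetal1996} and \citet{Filmus2023}.

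A second approach runs many rates together. \citet{CV2009} satisfy several bounds at once for mixable proper losses, where the constant $c$ equals $1$, and \citet{CV2010} place a prior on the rate. HullProd combines its components by the Prod update with multiple rates of \citet{GSE2014}, in the form of the iProd potential of \citet{KE2015}, which averages over a prior on rates and tilts the weights by the rate. \citet{KEG2014} pursue a different goal in a convex game: they compete with the actual regret of the best rate.

The constants $4$ and $e$ are the deterministic and randomized competitive ratios for online bidding \citep{Chrobak2008}, and $e$ also appears in multislope ski rental \citep{Lotker2012}. Our lower bound embeds a fractional version of online bidding in a prediction game. Our upper bound reaches the randomized ratio with a deterministic learner. \citet{BBY2024} use ski rental for another problem with experts, that of combining Follow the Leader with a worst-case method.

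\paragraph{Outline}
Section~\ref{sec:hull} presents HullProd and characterizes the games in which tuning is free. Section~\ref{sec:games} examines the hull constant of specific games. Section~\ref{sec:share} proves \eqref{eq:intro.e}, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{\emph{HullProd}: an Optimal Method for Arbitrary Priors}\label{sec:hull}

We begin with assumptions and notation. The set $\Gamma$ is a compact topological space, $\Omega$ is any set, and $\ell$ is continuous in its first argument. No prediction has loss zero on all outcomes. Learners are deterministic; a randomizing learner judged by expected loss is modelled by letting $\Gamma$ consist of distributions.

A function $x\colon\Omega\to\mathbb R$ is a \emph{superprediction} if $x\ge\ell(\gamma,\cdot)$ for some $\gamma\in\Gamma$. Let $\Sigma$ be the set of superpredictions. Any function outside $\Sigma$ can be beaten by a margin:

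\begin{lemma}\label{lem:margin}
If $x\notin\Sigma$, then there are a finite $\Omega_0\subseteq\Omega$ and $\delta>0$ such that every $\gamma\in\Gamma$ has $\ell(\gamma,\omega)\ge x(\omega)+\delta$ for some $\omega\in\Omega_0$. In particular, $\Sigma$ is closed under pointwise limits.
\end{lemma}
\begin{proof}
The open sets $\{\gamma:\ell(\gamma,\omega)>x(\omega)+1/n\}$, for $\omega\in\Omega$ and $n\ge1$, cover $\Gamma$. A finite subcover provides $\Omega_0$ and $\delta$. Any function that is below $x+\delta$ on $\Omega_0$ is then outside $\Sigma$ as well.
\end{proof}

For a finitely supported distribution $P$ on $\Gamma$, the mix loss and Vovk's constants are
\begin{align*}
g_P^\eta(\omega)&=-\frac1\eta\ln\ex_{\gamma\sim P}\big[e^{-\eta\ell(\gamma,\omega)}\big],
&
c(\eta)&=\inf\{c\ge0: c\,g_P^\eta\in\Sigma\text{ for all }P\},
&
a(\eta)&=\frac{c(\eta)}{\eta}.
\end{align*}
We assume that $c(\eta)$ is finite, since \eqref{eq:aa} is otherwise vacuous. This holds whenever $\Gamma$ is finite or $\Sigma$ is convex, because $\eta g_P^\eta\ge(1-e^{-\eta})\ex_P[\ell]$. By Lemma~\ref{lem:margin} the infimum is attained. Moreover $c(\eta)\ge1$: otherwise every prediction could be improved by a constant factor, and the zero function would lie in $\Sigma$.

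As $\eta$ grows, $g_P^\eta$ is non-increasing and $\eta g_P^\eta$ is non-decreasing. Hence $c$ is non-decreasing and $a$ is non-increasing, which makes both continuous. We write $c(0)$ and $a(\infty)$ for their infima.

\begin{definition}\label{def:price}
A factor $\rho\ge1$ is \emph{attainable} for a class of priors if there is a function $b\colon(0,\infty)\to\mathbb R$ such that, for every $K$ and every prior on $K$ experts in the class, some learner guarantees \eqref{eq:goal}. The prices $\rp$ and $\ru$ are the infima of the factors attainable for all priors and for uniform priors, respectively.
\end{definition}

The hull constant is
\begin{equation}\label{eq:kappa}
\kappa~=~\inf\{\rho\ge0:\rho\conv(\mathcal F)\subseteq\Sigma\},
\qquad\text{where}\qquad
\mathcal F=\{c(\eta)g_P^\eta:\eta>0,\ P\}.
\end{equation}
This infimum is also attained, and $\kappa\ge1$ by the definition of $c$. Every $x\in\conv(\mathcal F)$ is an average of superpredictions, so there is a $P$ with $x\ge\ex_P[\ell]\ge g_P^\eta$ for all $\eta$. Hence $\kappa\le c(0)$.

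To pay for non-convexity only once, we combine the mix losses of different rates \emph{before} converting them to a prediction. Take countably many components $i$, each with a rate $\eta_i$, a factor $f_i\ge1$, an accuracy $\epsilon_i\in(0,\frac12]$ and a mass $\mu_i>0$, where $\sum_i\mu_i\le1$. Suppose that
\begin{equation}\label{eq:hullcond}
\conv\{f_i\,g_P^{\eta_i}: i,\ P\}~\subseteq~\Sigma .
\end{equation}
Let $g_t^i$ be the mix loss at rate $\eta_i$ of the advice in round $t$, under weights proportional to $\pi_ke^{-\eta_iL_{t-1}^k}$. Set $r_t^i=\ell_t/f_i-g_t^i(\omega_t)\in[-1,1]$ and $W_T^i=\mu_i\prod_{t=1}^T(1+\epsilon_ir_t^i)$. The potential and the target of HullProd are
\begin{align}\label{eq:hullprod}
\Phi_T&~=~\sum_iW_T^i,
&
x_{T+1}&~=~\frac{\sum_iW_T^i\,\epsilon_i\,g_{T+1}^i}{\sum_iW_T^i\,\epsilon_i/f_i},
\end{align}
and it plays any $\gamma_{T+1}$ with $\ell(\gamma_{T+1},\cdot)\le x_{T+1}$. The function $\Phi$ is the iProd potential \citep{KE2015} applied to the excess losses $r_t^i$.

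\begin{lemma}\label{lem:potential}
Under \eqref{eq:hullcond} such a prediction always exists, and for all $T$, $k$ and $i$,
\[
(1-\epsilon_i)L_T~\le~f_i\left((1+\epsilon_i)\Big(L_T^k+\frac{\ln(1/\pi_k)}{\eta_i}\Big)+\frac{\ln(1/\mu_i)}{\epsilon_i}\right).
\]
\end{lemma}
\begin{proof}
Suppose $\Phi_T\le1$, which is true for $T=0$. Then both series in $x_{T+1}$ converge, and $x_{T+1}$ is a pointwise limit of finite convex combinations of the functions $f_ig_{T+1}^i$. It is therefore a superprediction. By the choice of $\gamma_{T+1}$,
\[
\Phi_{T+1}-\Phi_T~=~\sum_iW_T^i\,\epsilon_i\big(\ell_{T+1}/f_i-g_{T+1}^i(\omega_{T+1})\big)~\le~0 .
\]
So $W_T^i\le1$ for all $T$. Let $M=\sum_{t\le T}g_t^i(\omega_t)$. Using $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$ and $(r_t^i)^2\le\ell_t/f_i+g_t^i(\omega_t)$, we get
\[
\ln(1/\mu_i)~\ge~\epsilon_i(L_T/f_i-M)-\epsilon_i^2(L_T/f_i+M).
\]
The mix losses telescope to $M=-\frac1{\eta_i}\ln\sum_j\pi_je^{-\eta_iL_T^j}\le L_T^k+\ln(1/\pi_k)/\eta_i$, and the claim follows.
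\end{proof}

Condition \eqref{eq:hullcond} holds for $f_i=\kappa c(\eta_i)$. A suitable grid of components then gives the following bound. Its proof, like all proofs omitted below, is in Appendix~\ref{app:proofs}.

\begin{theorem}[HullProd]\label{thm:hullprod}
There is a choice of components for which HullProd guarantees, simultaneously for all $T$, $k$, $\eta>0$ and $\epsilon\in\{\frac14,\frac18,\ldots\}$,
\[
L_T~\le~\kappa\,c(\eta)\left((1+5\epsilon)\Big(L_T^k+\frac{\ln(1/\pi_k)}{\eta}\Big)+\frac4\epsilon\ln\frac{1+|\ln\eta|}{\epsilon}\right).
\]
\end{theorem}

Conversely, suppose that some convex combination of scaled mix losses lies outside $\Sigma$. The environment can then make the learner lose more than that combination in every round, and hence more in total than one of its terms. A covering argument turns this into a comparison with an actual expert.

\begin{lemma}\label{lem:attack}
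Let $x=\sum_{i=1}^I\lambda_if_i\,g_{P_i}^{\eta_i}\notin\Sigma$, where $\lambda$ is a probability vector and $f_i>0$. Then there are $\delta,C>0$ such that the following holds for all sufficiently large $T$. There are finitely many experts, whose advice for $T$ rounds is fixed in advance, and a prior with $e^{-CT}\le\pi_k\le\frac12$, such that against any learner the environment can force
\[
L_T~\ge~f_i\Big(L_T^k+\frac{\ln(2/\pi_k)}{\eta_i}\Big)+\delta T
\qquad\text{for some $i$ and $k$.}
\]
\end{lemma}

\begin{theorem}[Price for Arbitrary Priors]\label{thm:prior}
In every game, $\rp=\kappa$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:hullprod}, every $\rho>\kappa$ is attainable. If $\rho<\kappa$, then Lemma~\ref{lem:attack} applies with $f_i=\rho c(\eta_i)$ for some finite list of rates. This violates \eqref{eq:goal} as soon as $\delta T>\max_ib(\eta_i)$.
\end{proof}

The prior in Lemma~\ref{lem:attack} is not uniform. With a uniform prior, the environment can still open with that attack, observe which rate the learner has sacrificed, and then play a nearly optimal strategy against that single rate. The learner never recovers its deficit:

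\begin{theorem}[Free Tuning]\label{thm:free}
In every game, $\ru=1$ if and only if $\kappa=1$.
\end{theorem}

\paragraph{Discussion}
Lemmas~\ref{lem:potential} and~\ref{lem:attack} apply off the frontier too. Take any finite family of bounds $L_T\le f_i(L_T^k+\ln(1/\pi_k)/\eta_i)$ with $f_i\ge1$. They can be met together for all priors, up to factors arbitrarily close to $1$ and additive constants, exactly when \eqref{eq:hullcond} holds. This is a condition in the spirit of approachability \citep{Blackwell1956}. For a single rate the convex hull adds nothing, since $g_P^\eta$ is convex in $P$, and we recover Vovk's condition $f\ge c(\eta)$.

\section{Three Families of Games}\label{sec:games}

We now apply the characterization. The three families below have hull constant equal to $1$, larger than $1$, and unbounded.

\subsection{Convex Games and the Zero-one Loss}

If $\Sigma$ is convex, then $\conv(\mathcal F)\subseteq\Sigma$ and $\kappa=1$, in agreement with plain two-level aggregation.

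Convexity is not necessary. Let $\Gamma=\Omega$ be a finite set of at least two labels, with $\ell(\gamma,\omega)=\ind{\gamma\ne\omega}$, and abbreviate $h=\frac1\eta\ln\frac2{1+e^{-\eta}}$. The uniform distribution on two labels has mix loss $h$ on both, so $c(\eta)\ge1/h$. For any $P$ and any distinct labels $y,y'$, concavity of the logarithm and $P(y)+P(y')\le1$ give $g_P^\eta(y)+g_P^\eta(y')\ge2h$. Hence every $x\in\conv(\mathcal F)$ satisfies $x(y)+x(y')\ge2$. Such an $x$ is below $1$ on at most one label, so it is a superprediction, and again $\kappa=1$.

\subsection{Classification with Unequal Costs}

The preceding argument works because one linear inequality serves all rates. Without symmetry this fails. Let $\Gamma=\Omega=\{0,1\}$, let correct predictions be free, and let $\ell(0,1)=1$ and $\ell(1,0)=r$.

\begin{theorem}[Unequal Costs]\label{thm:costs}
For every $r\in(0,1)$ this game has $\kappa>1$, and therefore $\rp\ge\ru>1$. Moreover, $\liminf_{r\to0}\kappa\ge\frac32$.
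\end{theorem}

\subsection{Tax Games}\label{sec:tax}

To make tuning expensive we build a game in which different rates call for different predictions. Fix an integer $n\ge10$ and set
\[
J=\{n,\ldots,n^2\},\qquad N=(n^2)!,\qquad v_j=(2N)^{j-n^2-1}\quad\text{for $n-1\le j\le n^2$}.
\]
Predictions and outcomes are both triples $(y,j,S)$, consisting of a \emph{label} $y\in\{1,\ldots,N\}$, a \emph{level} $j\in J$ and a set $S$ of $N/j$ labels. On outcome $\omega=(y,j,S)$ the loss is
\[
\ell(\gamma,\omega)=
\begin{cases}
1&\text{if $\gamma=\omega$,}\\
v_j&\text{if $\gamma\ne\omega$ and the label of $\gamma$ is in $S$,}\\
0&\text{otherwise.}
\end{cases}
\]
The environment can inflict loss $1$ only by copying the learner's prediction. In doing so it levies a tax on the experts that the learner has chosen. A low level taxes many experts lightly, which suits a large rate. A high level taxes few experts heavily, which suits a small rate.

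\begin{lemma}\label{lem:tax}
For each $j\in J$, the rate $\eta_j=(\ln n)/v_j$ has $a(\eta_j)\le\frac{n}{n-1}\,j$.
\end{lemma}

\begin{theorem}[Unbounded Price]\label{thm:unbounded}
The tax game has $\rp=\kappa\ge\frac12\ln n$.
\end{theorem}

\section{\emph{Self-confident Share}: a Worst-case Optimal Method for the Uniform Prior}\label{sec:share}

With an arbitrary prior, many rates matter at the same moment, because an expert with small loss and small prior mass can yield the same bound as one with large loss and large mass. With the uniform prior only the best expert matters, and its optimal rate decreases over time. In this section we exploit that order to obtain one constant for all games.

\paragraph{Outlook}
Here is the plan, ignoring lower-order terms. We use rates $\eta_1\ge\eta_2\ge\cdots$, and we arrange that for \emph{every} round $s\le T$,
\begin{equation}\label{eq:sketch}
\eta_s\Big(\sum_{t\le s}\frac{\ell_t}{c(\eta_t)}-L_T^k\Big)+\sum_{s<t\le T}\frac{\ell_t}{a(\eta_t)}~\lesssim~\ln K .
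\end{equation}
Thus the learner's loss up to round $s$ is charged to the expert's loss, and the rest is charged to $\ln K$. In each round we choose the rate that would be optimal if the learner's current loss were equal to the optimally tuned bound. Let $s$ be the round in which its loss really passes that bound. The first term of \eqref{eq:sketch} is then non-negative. In later rounds $a(\eta_t)\ln K\lesssim L_t$, so that
\[
\ln\frac{L_T}{L_s}~\approx~\sum_{s<t\le T}\frac{\ell_t}{L_t}~\lesssim~1 .
\]
This is the source of the factor $e$. Section~\ref{sec:upper} makes the argument rigorous, and Section~\ref{sec:lower} shows that the factor is tight.

\subsection{The Algorithm}\label{sec:upper}

Let $K\ge2$ and set
\begin{equation}\label{eq:params}
\epsilon=\frac1{4\ln K},\qquad d=e^\epsilon\Big(\ln\frac K\epsilon+4\Big),\qquad
\grid=\{\eta_{\max}e^{-j\epsilon}:j=0,1,\ldots\},
\end{equation}
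where $\eta_{\max}$ is any rate with $a(\eta_{\max})\le a(\infty)+1/d$. For $B\ge0$ define
\begin{equation}\label{eq:Lambda}
\Lambda(B)~=~\max_{\eta\in\grid}\Big(\frac{B}{c(\eta)}-\frac d\eta\Big).
\end{equation}
This function inverts the tuned bound $L\mapsto\min_{\eta\in\grid}c(\eta)(L+d/\eta)$. The maximum exists because $c\ge1$ and $d/\eta\to\infty$ along the grid. Algorithm~\ref{alg:share} uses its maximizer as the rate, and performs a Fixed Share step \citep{HW1998} whenever the rate changes.

\begin{algorithm}[t]
\caption{Self-confident Share. Step 6 is the usual prediction step of the Aggregating Algorithm.}\label{alg:share}
\begin{algorithmic}[1]
\STATE Set $\epsilon$, $d$ and $\grid$ as in \eqref{eq:params}, and $\tilde w_1^k=1/K$ for all $k$
\FOR{$t=1,2,\ldots$}
\STATE Let $B_t$ be the least element of $\{1,e^\epsilon,e^{2\epsilon},\ldots\}$ with $B_t\ge L_{t-1}+1$
\STATE Let $\eta_t$ be the largest maximizer in \eqref{eq:Lambda} for $B=B_t$
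\STATE If $t>1$ and $\eta_t\ne\eta_{t-1}$, set $w_t^k=e^{-\epsilon}\tilde w_t^k+(1-e^{-\epsilon})/K$; otherwise set $w_t^k=\tilde w_t^k$
\STATE Play $\gamma_t$ with $\ell(\gamma_t,\cdot)\le c(\eta_t)g_{P_t}^{\eta_t}$, where $P_t$ is the distribution of the advice under $w_t$
\STATE Observe $\omega_t$ and set $\tilde w_{t+1}^k=w_t^ke^{-\eta_t\ell_t^k}\big/\sum_jw_t^je^{-\eta_t\ell_t^j}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Sharing gives a bound on every interval that starts at a change of rate. Averaging these bounds over the rates used up to round $s$ yields the precise form of \eqref{eq:sketch}:

\begin{lemma}\label{lem:split}
The rates of Algorithm~\ref{alg:share} are non-increasing, and for all $1\le s\le T$ and all $k$,
\[
\eta_s\Big(\sum_{t=1}^s\frac{\ell_t}{c(\eta_t)}-L_T^k\Big)+\sum_{t=s+1}^T\frac{\ell_t}{a(\eta_t)}
~\le~\ln\frac{K}{1-e^{-\epsilon}}+1+\ln\frac{B_T}{B_s}.
\]
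\end{lemma}

\begin{theorem}[Self-confident Share]\label{thm:share}
In every game and for every $K\ge2$, Algorithm~\ref{alg:share} guarantees, simultaneously for all $T$, $k$ and $\eta>0$,
\[
L_T~\le~e\,c(\eta)\Big(L_T^k+\frac{\ln K+\ln\ln K+12}{\eta}\Big)+8 .
\]
In particular, $\ru\le e$.
\end{theorem}

\subsection{A Matching Lower Bound}\label{sec:lower}

We return to the tax game. A round played at level $j$ costs the learner $1$, and it can rule out about a fraction $1/j$ of the good experts for each of the rates $\eta_i$ with $i\le j$ from Lemma~\ref{lem:tax}. To meet the bound for $\eta_i$, the learner must rule out all of them within about $\rho\,i\ln K$ rounds. These deadlines form a fractional bidding problem. Summing them with weights $1/i$ gives the following.

\begin{theorem}[Lower Bound]\label{thm:lower}
The tax game has
\[
\ru~\ge~e\Big(1-\frac7n\Big)\frac{\ln n}{1+\ln n}.
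\]
Consequently the supremum of $\ru$ over all games, and already over finite games, is $e$.
\end{theorem}

\paragraph{Discussion of Self-confident Share}
The algorithm needs no time horizon. Per round it performs $O(K)$ arithmetic operations and one prediction step of the Aggregating Algorithm. The maximization \eqref{eq:Lambda} depends on the data only through $B_t$, and is repeated only when $B_t$ changes. Interval bounds for Fixed Share are well known \citep{Adamskiy2016}, and mixing with the initial weights when the rate drops is the stabilization device of \citet{Fang2022}. What matters here is that Lemma~\ref{lem:split} holds for all $s$ at once, so the analysis may choose $s$ in hindsight.

Theorems~\ref{thm:unbounded} and~\ref{thm:share} also separate the two prices. They equal $1$ in the same games, yet their ratio is unbounded.

\section{Conclusion and Future Work}\label{sec:conclusion}

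The bounds on Vovk's frontier can be attained together exactly when the hull constant is $1$. In general that constant is the price of tuning for arbitrary priors, while for the uniform prior the worst-case price is $e$.

We have not determined $\ru$ for each individual game. When $\kappa>1$ our results place it in the interval $(1,\min\{\kappa,e\}]$, and its value is open even for classification with unequal costs.

Our lower bounds concern the leading factor only. It would be interesting to know the optimal lower-order terms in Theorems~\ref{thm:hullprod} and~\ref{thm:share}.

Lastly, Vovk's theorem allows unbounded losses, and both of our algorithms use boundedness. With unbounded losses a single round can move the optimal rate arbitrarily far, and we do not know whether any universal constant survives.

\appendix

\section{Proofs}\label{app:proofs}

We give the remaining proofs in the order of their statements.

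\subsection{Theorem~\ref{thm:hullprod}}
\begin{proof}
Use one component for each $\epsilon\in\{\frac14,\frac18,\ldots\}$ and $j\in\mathbb Z$, with accuracy $\epsilon$, rate $e^{j\epsilon}$, factor $\kappa c(e^{j\epsilon})$ and mass $\epsilon/(|j|+2)^2$. The masses sum to at most $1$, because $\sum\epsilon=\frac12$ and $\sum_j(|j|+2)^{-2}<2$. Condition \eqref{eq:hullcond} holds by \eqref{eq:kappa}.

Given $\eta$ and $\epsilon$, take $j=\lfloor(\ln\eta)/\epsilon\rfloor$. This component has its rate in $(e^{-\epsilon}\eta,\eta]$, so its factor is at most $\kappa c(\eta)$. Since $|j|+2\le(1+|\ln\eta|)/\epsilon$, its mass $\mu$ satisfies $\ln(1/\mu)\le3\ln\frac{1+|\ln\eta|}{\epsilon}$. Lemma~\ref{lem:potential} gives
\[
L_T~\le~\kappa c(\eta)\left(\frac{(1+\epsilon)e^\epsilon}{1-\epsilon}\Big(L_T^k+\frac{\ln(1/\pi_k)}{\eta}\Big)+\frac{3}{\epsilon(1-\epsilon)}\ln\frac{1+|\ln\eta|}{\epsilon}\right).
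\]
The function $(1+\epsilon)e^\epsilon/(1-\epsilon)$ is convex on $[0,\frac14]$ and is at most $1+5\epsilon$ at both endpoints, hence throughout. Finally $3/(1-\epsilon)\le4$.
\end{proof}

\subsection{Lemma~\ref{lem:attack}}
\begin{proof}
Constants in $O(\cdot)$ do not depend on $T$. By Lemma~\ref{lem:margin} there are a finite $\Omega_0$ and $\delta>0$ such that the environment can answer each $\gamma_t$ by an $\omega_t\in\Omega_0$ with $\ell_t\ge x(\omega_t)+2\delta$. Write $M_i=\sum_{t\le T}g_{P_i}^{\eta_i}(\omega_t)$. Then $L_T\ge\sum_i\lambda_if_iM_i+2\delta T$, so
\begin{equation}\label{eq:somei}
L_T~\ge~f_iM_i+2\delta T\qquad\text{for some $i$.}
\end{equation}

We construct the experts by random coding; random experts are also the basis of the lower bound of \citet{Vovk1998}. Fix $i$ and an outcome sequence in $\Omega_0^T$. Let $Z\in[0,T]$ be the total loss of an advice sequence drawn i.i.d.\ from $P_i$, so that $\ex[e^{-\eta_iZ}]=e^{-\eta_iM_i}$. Splitting this expectation according to $\lfloor Z\rfloor$, we find an integer $z\in[0,T]$ with
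\[
p~:=~\Pr(Z<z+1)~\ge~\frac{e^{\eta_i(z-M_i)}}{T+1}.
\]
Draw independent advice sequences of this kind, numbered $m=1,2,\ldots$. The probability that none of the first $\lceil(T\ln|\Omega_0|+1)/p\rceil$ has loss below $z+1$ is at most $e^{-1}|\Omega_0|^{-T}$. By a union bound, there is one list of advice sequences that succeeds for all outcome sequences. For each outcome sequence, this list has an entry $m\le(T\ln|\Omega_0|+2)/p$ with loss $L_T^{i,m}<z+1$, and therefore
\begin{equation}\label{eq:cover}
\eta_iL_T^{i,m}+\ln m~\le~\eta_iM_i+\eta_i+\ln\big((T+1)(T\ln|\Omega_0|+2)\big).
\end{equation}
As $M_i\le T$, we may cut all $I$ lists at a common length $m_{\max}\ge4$ with $\ln m_{\max}=O(T)$.

Take the entries $k=(i,m)$ as experts, with prior $\pi_k=1/(ImH)$, where $H=\sum_{m\le m_{\max}}1/m$. Since $2\le H=O(T)$, we have $\pi_k\le\frac12$ and $\ln(2/\pi_k)=\ln m+O(\ln T)=O(T)$. Combining \eqref{eq:somei} and \eqref{eq:cover} yields
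\[
L_T~\ge~f_i\Big(L_T^k+\frac{\ln(2/\pi_k)}{\eta_i}\Big)+2\delta T-O(\ln T),
\]
which proves the claim for large $T$.
\end{proof}

\subsection{Theorem~\ref{thm:free}}
\begin{proof}
If $\kappa=1$, then $1\le\ru\le\rp=1$. So suppose $\kappa>1$, and take a convex combination $x=\sum_{i=1}^I\lambda_ic(\eta_i)g_{P_i}^{\eta_i}\notin\Sigma$.

We first arrange that $c(\eta_i)>c(0)$ for all $i$. The function $c$ is not constant. If it were, then with $\eta=\max_i\eta_i$ and $P=\sum_i\lambda_iP_i$ we would have $x\ge c(\eta)\sum_i\lambda_ig_{P_i}^\eta\ge c(\eta)g_P^\eta\in\Sigma$. Hence $\eta^*=\inf\{\eta:c(\eta)>c(0)\}$ is finite. Raise every $\eta_i\le\eta^*$ to $\eta^*$. This keeps $c(\eta_i)=c(0)$ and does not increase $x$. Then raise these rates slightly further. By continuity and Lemma~\ref{lem:margin}, $x$ stays outside $\Sigma$.

Abbreviate $c_i=c(\eta_i)$. Choose a rate $\eta_0>0$ with $c_0:=c(\eta_0)<\min_{i\ge1}c_i$, and put $\Delta=\frac12(\min_{i\ge1}c_i-c_0)$. Let $\delta$ and $C$ be the constants that Lemma~\ref{lem:attack} provides for $x$.

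Suppose that $1+\epsilon$ is attainable for uniform priors, where $\epsilon\in(0,1)$ is so small that $(1-\epsilon)c_i-(1+\epsilon)c_0\ge\Delta$ for all $i\ge1$. We bound $\epsilon$ away from zero. Below, $O(1)$ may depend on $\epsilon$ but not on $T$.

Any attack from Lemma~\ref{lem:attack} can be run on a pool of $Q\ge1/\min_k\pi_k$ experts, by letting $\lfloor\pi_kQ\rfloor$ of them copy expert $k$. Experts that copy nobody give arbitrary advice. Afterwards we shrink the pool to the $Q'$ copies of the expert $k$ that the lemma singles out. Then $1\le Q'\le Q/2$ and $\ln(Q/Q')\le\ln(2/\pi_k)$.

Start with a pool of $K=\lceil e^{CT}\rceil$ experts and run the attack for $x$ for $T$ rounds. This singles out an index $i$. By the definition of $c_i$ there is a $P$ with $(1-\epsilon)c_ig_P^{\eta_i}\notin\Sigma$. Apply Lemma~\ref{lem:attack} to this single function, with a length that does not depend on $T$. Repeat this second attack until the pool is too small for it, that is, until the pool has size $O(1)$. The process ends because each repetition at least halves the pool.

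Let $L$ be the learner's total loss, and let $L'$ be that of an expert in the final pool. Summing over all attacks, the logarithms of the pool sizes telescope, and we obtain
\begin{equation}\label{eq:deficit}
L~\ge~(1-\epsilon)c_i\Big(L'+\frac{\ln K}{\eta_i}\Big)+\delta T-O(1).
\end{equation}
The learner's guarantee \eqref{eq:goal} at rate $\eta_0$, together with \eqref{eq:deficit}, gives $\Delta L'\le2(c_0/\eta_0)\ln K+O(1)$. Its guarantee at rate $\eta_i$, together with \eqref{eq:deficit}, then gives
\[
\delta T~\le~2\epsilon c_i\Big(L'+\frac{\ln K}{\eta_i}\Big)+O(1)
~\le~2\epsilon c_i\Big(\frac{2c_0}{\Delta\eta_0}+\frac1{\eta_i}\Big)CT+O(1).
\]
Take the maximum of the right-hand side over the finitely many $i$, and let $T\to\infty$. This bounds $\epsilon$ from below by a positive constant that depends only on the game. Hence $\ru>1$.
\end{proof}

\subsection{Theorem~\ref{thm:costs}}
\begin{proof}
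Represent a function $x\ge0$ by the pair $(x(0)/r,\,x(1))$. It is a superprediction exactly when one of the two coordinates is at least $1$. If $P$ puts mass $p$ on prediction $1$, then $\eta g_P^\eta$ is represented by
\begin{equation}\label{eq:pair}
\Big(-\tfrac1r\ln\big(1-p+pe^{-\eta r}\big),\ -\ln\big(p+(1-p)e^{-\eta}\big)\Big).
\end{equation}
The first coordinate increases in $p$ and the second decreases. So, for any fixed $p$, the smaller coordinate of \eqref{eq:pair} is a lower bound on $1/a(\eta)$. Taking $p=\frac12$ and $\eta\to0$ gives $c(0)\le2$. Let $p^*\in(0,1)$ solve $-\frac1r\ln(1-p)=-\ln p$, and put $h=-\ln p^*$. Taking $p=p^*$ and $\eta\to\infty$ gives $a(\infty)\le1/h$.

Now consider two limits of elements of $\mathcal F$. For $p=1$ and $\eta\to0$, the limit is at most $(2,0)$. For $p=r/(1+r)$ and $\eta\to\infty$, it is at most
\[
(z_0,z_1)~=~\frac1h\Big(\frac{\ln(1+r)}r,\ \ln\Big(1+\frac1r\Big)\Big).
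\]
We have $z_0<z_1$, because $rh(z_1-z_0)=r\ln\frac1r-(1-r)\ln(1+r)>r(1-r)-(1-r)r=0$. It follows that $r/(1+r)<p^*$. The strictly convex function $-\frac1r\ln(1-p)-\ln p$ is minimized at $p=r/(1+r)$ and equals $2h$ at $p^*$. Hence $z_0+z_1<2$.

The segment from $(2,0)$ to $(z_0,z_1)$ contains the point whose two coordinates both equal $2z_1/(2+z_1-z_0)$. Since $\Sigma$ is closed, $\kappa$ times this point is a superprediction. Therefore
\[
\kappa~\ge~\frac{2+z_1-z_0}{2z_1}~>~1 .
\]
Finally, $\frac r{1+r}<p^*\le-\ln(1-p^*)=rh\le r\ln(1+\frac1r)$. So $h/\ln\frac1r\to1$ as $r\to0$, whence $(z_0,z_1)\to(0,1)$ and the lower bound tends to $\frac32$. The claims about the prices follow from Theorems~\ref{thm:prior} and~\ref{thm:free}.
\end{proof}

\subsection{Lemma~\ref{lem:tax}}
\begin{proof}
Given $P$, let $y$ be a most probable label, let $S$ consist of $N/j$ most probable labels, and play $\gamma=(y,j,S)$. Then $y$ has probability at least $1/N$ and $S$ has probability at least $1/j$. We show that $\ell(\gamma,\omega)\le\frac{n}{n-1}j\cdot\eta_jg_P^{\eta_j}(\omega)$ for all $\omega$, using $\eta g_P^\eta\ge\ex_P[1-e^{-\eta\ell}]$.

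If $\omega=\gamma$, then every prediction with label in $S$ loses at least $v_j$. So $\eta_jg_P^{\eta_j}(\omega)\ge\frac1j(1-\frac1n)$, as required.

If $\omega\ne\gamma$ and $\ell(\gamma,\omega)>0$, then $\ell(\gamma,\omega)=v_i$ for the level $i$ of $\omega$, and every prediction with label $y$ loses at least $v_i$. Since $v_i\le\frac1{2N}$ and $\eta_j\ge2N$,
\[
\eta_jg_P^{\eta_j}(\omega)~\ge~\frac{1-e^{-\eta_jv_i}}N~\ge~\frac{\min\{1,\eta_jv_i\}}{2N}~\ge~v_i .\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:unbounded}}
\begin{proof}
Let $P$ be any distribution with a uniform label. Fix $i\in J$ and an outcome $\omega=(y,j,S)$. Consider the predictions whose label differs from $y$ and, if $j\ge i$, lies outside $S$. They have probability at least $1-1/N-\ind{j\ge i}/j$, and each loses at most $v_{i-1}$. We have $\eta_iv_{i-1}=(\ln n)/(2N)$, and $-\ln(1-u)\le\frac n{n-2}u$ for $0\le u\le2/n$. Hence
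\[
\eta_ig_P^{\eta_i}(\omega)~\le~\frac n{n-2}\Big(\frac{\ind{j\ge i}}j+\frac{\ln n}N\Big).
\]
Let $H=\sum_{i\in J}1/i\ge\ln n$ and $x=\sum_{i\in J}\frac1{iH}c(\eta_i)g_P^{\eta_i}\in\conv(\mathcal F)$. By Lemma~\ref{lem:tax},
\[
x(\omega)~\le~\frac1H\cdot\frac{n^2}{(n-1)(n-2)}\Big(1+\frac{n^2\ln n}N\Big)~\le~\frac2{\ln n}
\qquad\text{for all $\omega$.}
\]
Every superprediction is at least $1$ on some outcome, so $\kappa\ge\frac12\ln n$.
\end{proof}

\subsection{Lemma~\ref{lem:split}}
\begin{proof}
Let $\eta$ and $\eta'$ be maximizers in \eqref{eq:Lambda} for $B$ and $B'>B$. Adding the two optimality inequalities gives $c(\eta')\le c(\eta)$. If $\eta'>\eta$, then $\eta'$ would be strictly better than $\eta$ for $B$, which is impossible. So $\eta_t$ is non-increasing. Each change divides the rate by at least $e^\epsilon$, and occurs only when $B_t$ is multiplied by at least $e^\epsilon$.

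Define $z_t=\eta_t\big(\ell_t/c(\eta_t)-\ell_t^k\big)$. Steps 6 and 7 give $z_t\le\ln(\tilde w_{t+1}^k/w_t^k)$. Let $\tau_1=1$, and let $\tau_2<\cdots<\tau_m$ be the rounds up to $T$ in which the rate changes. In these rounds $w_t^k\ge(1-e^{-\epsilon})/K$ and $w_t^k\ge e^{-\epsilon}\tilde w_t^k$, and in all other rounds $w_t^k=\tilde w_t^k$. As $\tilde w_{T+1}^k\le1$, telescoping yields
\begin{equation}\label{eq:suffix}
\sum_{t=\tau_i}^Tz_t~\le~\ln\frac K{1-e^{-\epsilon}}+\epsilon(m-i)
\qquad\text{for $i=1,\ldots,m$.}
\end{equation}

Let $h$ be the largest index with $\tau_h\le s$. Put $\zeta_0=0$ and $\zeta_i=\eta_s/\eta_{\tau_i}$ for $1\le i\le h$. These numbers increase to $\zeta_h=1$, and $\zeta_i\le e^{-\epsilon(h-i)}$. Average \eqref{eq:suffix} over $i\le h$ with weights $\zeta_i-\zeta_{i-1}$.

On the left, $z_t$ receives total weight $\eta_s/\eta_t$ if $t\le s$, and weight $1$ if $t>s$. Since $\eta_t\le\eta_s$ for $t>s$, the result is at least the left-hand side of the lemma. On the right, summation by parts gives
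\[
\epsilon\sum_{i=1}^h(\zeta_i-\zeta_{i-1})(m-i)
~=~\epsilon(m-h)+\epsilon\sum_{i=1}^{h-1}\zeta_i
~\le~\ln\frac{B_T}{B_s}+\frac{\epsilon}{e^\epsilon-1}
~\le~\ln\frac{B_T}{B_s}+1,
\]
because $m-h$ counts the changes of rate in rounds $s+1,\ldots,T$.
\end{proof}

\subsection{Theorem~\ref{thm:share}}
\begin{proof}
Fix $T$ and $k$, and let $G=\min_{\eta\in\grid}c(\eta)(L_T^k+d/\eta)$. Plugging the minimizer into \eqref{eq:Lambda} shows that $\Lambda(G)\ge L_T^k$. We first prove
\begin{equation}\label{eq:gridbound}
L_T+1~\le~e\,(G+2).
\end{equation}
We may assume $L_T>G$. Let $s$ be the first round with $L_s>G$, so that $L_s\le G+1$, and put $X=\ln\frac{L_T+1}{L_s+1}$. It suffices to show $X\le1$.

Consider the rounds up to $s$. The function $\Lambda$ is convex and increasing, and $1/c(\eta_t)$ is a subgradient at $B_t\ge L_t$. Hence $\Lambda(L_t)-\Lambda(L_{t-1})\le\ell_t/c(\eta_t)$. Summing and using $\Lambda(0)<0$, we get
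\[
\sum_{t=1}^s\frac{\ell_t}{c(\eta_t)}~\ge~\Lambda(L_s)~\ge~\Lambda(G)~\ge~L_T^k .
\]
So the first term in Lemma~\ref{lem:split} is non-negative.

In the rounds $t>s$ we have $B_t>G$ and thus $\Lambda(B_t)\ge0$. This means that $d\,a(\eta_t)\le B_t\le e^\epsilon(L_{t-1}+1)$. Using $u\ge\ln(1+u)$,
\[
\sum_{t=s+1}^T\frac{\ell_t}{a(\eta_t)}~\ge~de^{-\epsilon}\sum_{t=s+1}^T\frac{\ell_t}{L_{t-1}+1}~\ge~\Big(\ln\frac K\epsilon+4\Big)X .
\]

For the right-hand side of Lemma~\ref{lem:split}, note that $B_T\le e^\epsilon(L_T+1)$, that $B_s\ge(L_s+1)/2$, and that $1-e^{-\epsilon}\ge\epsilon e^{-\epsilon/2}$. Since $\epsilon<\frac12$, the lemma gives
\[
\Big(\ln\frac K\epsilon+4\Big)X~\le~\ln\frac K\epsilon+\frac{3\epsilon}2+1+\ln2+X~\le~\ln\frac K\epsilon+3+X .
\]
Hence $X\le1$, which proves \eqref{eq:gridbound}.

It remains to compare $G$ with an arbitrary rate $\eta$. If $\eta\le\eta_{\max}$, then the grid has a point in $(e^{-\epsilon}\eta,\eta]$, so $G\le c(\eta)(L_T^k+e^\epsilon d/\eta)$. If $\eta>\eta_{\max}$, then
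\[
G~\le~c(\eta_{\max})L_T^k+a(\eta_{\max})d~\le~c(\eta)L_T^k+a(\eta)d+1 .
\]
In both cases $L_T\le e\,c(\eta)(L_T^k+e^\epsilon d/\eta)+3e-1$, and $3e-1<8$.

Finally, write $y=\ln K$ and $D=y+\ln y+\ln4+4$. Then
\[
e^\epsilon d~=~D+y\big(e^{1/(2y)}-1\big)\cdot\frac Dy .
\]
Both factors in the last term decrease in $y\ge\ln2$, and their product at $y=\ln 2$ is below $6.1$. So $e^\epsilon d\le\ln K+\ln\ln K+12$. Because $\ln\ln K=o(\ln K)$, every $\rho>e$ is attainable for uniform priors. (For $K=1$ the learner copies the expert.)
\end{proof}

\subsection{Theorem~\ref{thm:lower}}
\begin{proof}
Suppose that $\rho\le e$ is attainable for uniform priors in the tax game; if no such $\rho$ exists, there is nothing to prove. Let $\eta_i$, for $i\in J$, be the rates of Lemma~\ref{lem:tax}. We let $K\to\infty$, and $O(1)$ hides terms that do not depend on $K$.

The environment forms one group of $\lfloor K/n^2\rfloor$ experts for each $i\in J$. Initially all their members are \emph{live}. In each round, it spreads the advice of the live experts of each group as evenly as possible over the $N$ labels. All other aspects of the advice are arbitrary. It then copies the learner's prediction as the outcome $\omega_t=(y_t,j_t,S_t)$, so that $L_T=T$. An expert of group $i$ ceases to be live if its label is $y_t$, or if $j_t\ge i$ and its label is in $S_t$. An expert of group $i$ that remains live loses at most $v_{i-1}$ per round.

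We first derive a deadline for each group. If group $i$ has a live expert after $T$ rounds, then \eqref{eq:goal} at rate $\eta_i$ and Lemma~\ref{lem:tax} give
\[
T~\le~\rho\,\frac{n}{n-1}\,i\Big(\frac{T\ln n}{2N}+\ln K\Big)+O(1)
~\le~\frac Tn+\rho\,\frac n{n-1}\,i\ln K+O(1).
\]
Put $\sigma=\rho(1+3/n)$, which exceeds $\rho\,n^2/(n-1)^2$. For large $K$ it follows that group $i$ has no live expert after $T_i=\lfloor\sigma i\ln K\rfloor$ rounds.

Next we bound how fast a group can shrink. While it has $Q\ge N^2$ live experts, each label receives at least $(1-1/N)Q/N$ of them. Hence at least $Q(1-2/N-\ind{j_t\ge i}/j_t)$ survive the round, and $\ln Q$ drops by at most $\frac n{n-2}(2/N+\ind{j_t\ge i}/j_t)$. Within $T_i$ rounds, $\ln Q$ must drop from $\ln K-O(1)$ to below $2\ln N$. Since $2T_i/N\le(\ln K)/(2n)$, we obtain for large $K$
\begin{equation}\label{eq:deadline}
\sum_{t=1}^{T_i}\frac{\ind{j_t\ge i}}{j_t}~\ge~\Big(1-\frac3n\Big)\ln K
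\qquad\text{for all $i\in J$.}
\end{equation}

Now sum \eqref{eq:deadline} over $i\in J$ with weights $1/i$. The right-hand side becomes at least $(1-3/n)\ln n\ln K$. On the left, round $t$ appears for those $i$ with $u_t\le i\le j_t$, where $u_t=\max\{n,\,t/(\sigma\ln K)\}$. If there are any such $i$, its contribution is
\[
\frac1{j_t}\sum_{u_t\le i\le j_t}\frac1i
~\le~\frac1{j_t}\ln\frac{j_t}{u_t-1}
~\le~\frac1{e(u_t-1)}
~\le~\frac n{n-1}\cdot\frac1{e\,u_t},
\]
where we used $\ln u\le u/e$. Only rounds $t\le\sigma n^2\ln K$ appear, and $1/u_t$ is non-increasing, so
\[
\sum_{t\le\sigma n^2\ln K}\frac1{u_t}~\le~\int_0^{\sigma n^2\ln K}\frac{\mathrm dt}{\max\{n,\,t/(\sigma\ln K)\}}~=~\sigma(1+\ln n)\ln K .
\]
Altogether $(1-\frac3n)\ln n\le\frac n{n-1}\cdot\frac\sigma e(1+\ln n)$, that is,
\[
\rho~\ge~e\,\frac{(1-3/n)(1-1/n)}{1+3/n}\cdot\frac{\ln n}{1+\ln n}~\ge~e\Big(1-\frac7n\Big)\frac{\ln n}{1+\ln n}.
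\]
This bound tends to $e$ as $n\to\infty$, and Theorem~\ref{thm:share} supplies the matching upper bound.
\end{proof}

\end{document}
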